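\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf E}
\newcommand{\Pb}{\mathsf P}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cL}{{\mathcal L}}

\title{On the stability and the rate of convergence of a constant retrial rate queue with time-varying intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
{\bf Abstract.} We study a Markovian multi-server queue with one orbit and a constant retrial rate, in which the arrival, service and retrial intensities are arbitrary functions of time with bounded time averages. The process is exponentially ergodic if the drift computed from the current intensities has a negative upper time average. It is null ergodic if the drift computed from the averaged intensities has a positive lower limit. The speed of variation is not restricted, and explicit bounds are given in both cases. For a single server and positive periodic intensities we find the exact exponential rate, and prove that it lies between its limits under infinitely slow and infinitely fast variation.

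\smallskip

{\bf Key words}: constant retrial rate; nonstationary queues; inhomogeneous Markov chains; frozen coefficients; ergodicity bounds
}

\section{Introduction}

We study a queueing system $\Sigma$ which consists of a station and an orbit. The station has $c$ servers and room for $K\ge c$ customers, including those in service. The input is Poisson with intensity $\lambda(t)$, and each busy server completes a service with intensity $\mu(t)$. A customer who finds the station full goes to the orbit, whose capacity is unlimited. A nonempty orbit tries to send one customer to the station with intensity $\mu_0(t)$. This is the \emph{constant retrial rate} discipline: the rate does not depend on the orbit size, although here it depends on time. We write $\theta=(\lambda,\mu,\mu_0)$.

Such systems have been used for telephone exchanges \cite{F}, multiple access protocols \cite{CSA} and short TCP transfers \cite{AY}. For constant positive intensities the stability criterion is
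\begin{equation}\label{drift}
d(\theta):=(\lambda+\mu_0)P_{\rm loss}-\mu_0<0,
\end{equation}
where $P_{\rm loss}$ is the loss probability of the $M/M/c/K$ queue with input rate $\lambda+\mu_0$ and service rate $\mu$, see \cite{AGN,AM}. We call $d(\theta)$ the \emph{drift}. Afanaseva \cite{Af} obtained stability criteria for regenerative input by means of an auxiliary service process. Zeifman, Satin, Morozov, Nekrasova and Gorshenin \cite{Z} bounded the rate of convergence for $c=K=1$ and constant intensities, on both sides of the stability boundary. They used the logarithmic norm with fixed weights, a method developed for nonstationary birth-death processes \cite{GZ}.

For nonstationary $\Sigma$ there are two obstacles. First, $d$ is nonlinear, so the mean intensities do not determine stability. Second, two stable triples $\theta$ may admit no common weights and no common Foster--Lyapunov function (Remark~\ref{r2}). It is therefore unclear whether a system which satisfies (\ref{drift}) at every moment is stable. For two orbits the analogous statement is false (Remark~\ref{r4}).

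We prove that for one orbit it is true, given a margin in (\ref{drift}). Let the averages $\bar\theta(t)=t^{-1}\int_0^t\theta(\tau)d\tau$ be bounded for $t\ge1$. Then, for all $c$ and $K$,
\begin{align*}
\liminf_{t\to\infty}d(\bar\theta(t))>0&\quad\text{implies null ergodicity,}\\
\limsup_{t\to\infty}\frac1t\int_0^td(\theta(\tau))\,d\tau<0&\quad\text{implies exponential ergodicity.}
\end{align*}
Both follow from explicit bounds that hold for every $t$ and all locally integrable intensities. For positive periodic intensities we also find the exact exponential rate; in the ergodic case with $c\ge2$ this needs an additional condition, given in Theorem~\ref{t4}. In particular, for $c=1$, constant intensities give the fastest convergence among all positive periodic intensities with the same stable means.

The main step is Theorem~\ref{t1}. It shows that the growth of a certain linear system of dimension $K+1$ lies between the Perron root of the averaged matrix and the average of the Perron roots. Such bounds are known for symmetric matrices with nonnegative off-diagonal entries \cite{LLS}. Without symmetry they fail in general: already in dimension three, switching within a convex set of stable matrices of this sign pattern can be unstable \cite{FMC}, although in dimension two it cannot \cite{GSM}. We derive them from the convexity properties of the \emph{logarithm} of a generating function.

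In queueing theory, comparisons with averaged and frozen intensities go back to Ross \cite{Ro}. Rolski \cite{R1,R2} proved them for the single-server queue. For mean losses in a single-server loss system see \cite{CP} and, in another language, \cite{SAMS}. Our passage from convexity and supermodularity to bounds is Rolski's scheme, based on the inequalities of Jensen and Lorentz \cite{Lo}. The convexity statements themselves resemble results on matroid rank functions \cite{DRY,BH}, which we do not use.

Section 2 describes the model and Section 3 introduces an auxiliary loss system. The two-sided bound is proved in Section 4. Sections 5 and 6 treat null and exponential ergodicity, and Section 7 treats periodic intensities.

\section{Description of the model}

The intensities are nonnegative and locally integrable. Let $\nu(t)$ and $N(t)$ be the numbers of customers in the station and in the orbit. Put $X=(\nu,N)$ and $M=\nu+N$. Write
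$$
s_k=\min(k,c)\quad(0\le k\le K),\qquad \delta_k=s_{k+1}-s_k\quad(0\le k<K).
$$
The numbers $\delta_k$ are nonnegative and nonincreasing. The process $X$ is a Markov chain on $\{0,\dots,K\}\times\mathbb Z_+$ with the following jumps from $(k,n)$:
$$
\begin{array}{lll}
\text{to }(k+1,n),&\text{if }k<K,&\text{with intensity }\lambda(t);\\
\text{to }(K,n+1),&\text{if }k=K,&\text{with intensity }\lambda(t);\\
\text{to }(k-1,n),&\text{if }k>0,&\text{with intensity }\mu(t)s_k;\\
\text{to }(k+1,n-1),&\text{if }k<K,\ n\ge1,&\text{with intensity }\mu_0(t).
\end{array}
$$
We construct it from independent Poisson clocks: an arrival clock, a retrial clock, and $c$ service clocks, of which the $j$th acts only when $k\ge j$.

The \emph{free process} $\tilde X=(\tilde\nu,\tilde N)$ on $\{0,\dots,K\}\times\mathbb Z$ has the same jumps without the restriction $n\ge1$. Let $Y(t)$ be the increment of $\tilde\nu+\tilde N$ over $[0,t]$. Its law depends on the initial state only through $k=\tilde\nu(0)$, and we write $\E_k$ for the expectation.

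Let $\vp(t)$ be the distribution of $X(t)$ and $\|\cdot\|$ the $l_1$-norm. The chain is \emph{null ergodic} if the probability of each state tends to zero for every initial state. It is \emph{exponentially ergodic} if, for some $\alpha>0$, the distributions corresponding to any two initial states satisfy $\|\vp^*(t)-\vp^{**}(t)\|=O(e^{-\alpha t})$.

\section{Auxiliary notions}

Consider the station alone, as a loss system with input intensity $\beta(t)$ and service intensity $\mu(t)$. Let $\zeta(t)$ be its state and $J(t)$ the number of services completed in $[0,t]$. Fix $z>0$. On column vectors $f=(f_0,\dots,f_K)^{\top}$ define
$$
(Sf)_k=f_{\min(k+1,K)},\quad B=S-I,\quad (Df)_k=s_k(zf_{k-1}-f_k),\quad A=\beta B+\mu D .
$$
Let $\psi(z,\beta,\mu)$ be the Perron root of the tridiagonal matrix $A$, that is, its largest real eigenvalue. It is continuous, and positively homogeneous in $(\beta,\mu)$.

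The \emph{propagator} of $A(t)$ is the solution of $\partial_tU(\tau,t)=U(\tau,t)A(t)$, $U(\tau,\tau)=I$. Differential equations are understood almost everywhere. We shall often use that a matrix with nonnegative off-diagonal entries has a nonnegative propagator with a positive diagonal.

Fix a horizon $T$ and put $\varphi(t)=U(t,T)\one$. Then $\varphi'+A\varphi=0$ and
$$
\varphi_k(t)=\E\big[z^{J(T)-J(t)}\mid\zeta(t)=k\big].
$$
Run two loss systems from $k$ and $k+1$ with common clocks. They differ by one customer until they merge, which happens through one additional service or one additional loss. So the second system completes at least as many services as the first, and at most one more. Hence
\begin{equation}\label{ratio}
r_k(t):=\frac{(S\varphi(t))_k}{\varphi_k(t)}\quad\text{lies between }1\text{ and }z,\qquad r_K(t)=1 .
\end{equation}
The spectral radius of a nonnegative matrix lies between its smallest and largest row sums. Therefore
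\begin{equation}\label{rows}
\big|\ln\varphi_k(0)-\ln\operatorname{spr}U(0,T)\big|\le K|\ln z|,\qquad 0\le k\le K .
\end{equation}

Now let $x>0$ and choose
\begin{equation}\label{subst}
z=1/x,\qquad \beta(t)=x\lambda(t)+\mu_0(t).
\end{equation}
The generator of the free process maps the function $x^{k+n}f_k$ to
$$
x^{k+n}\big(\lambda(xS-I)f+\mu_0Bf+\mu Df\big)_k=x^{k+n}\big((x-1)\lambda f+Af\big)_k .
$$
Thus, apart from a scalar term, arrivals and retrials enter only through $\beta$. It follows that
\begin{equation}\label{F}
F_k(t):=\E\big[x^{Y(T)-Y(t)}\mid\tilde\nu(t)=k\big]=\varphi_k(t)\exp\Big((x-1)\int_t^T\lambda(\tau)d\tau\Big).
\end{equation}
Our bounds are expressed through the function
\begin{equation}\label{chi}
\chi(x,\theta)=(x-1)\lambda+\psi(1/x,\,x\lambda+\mu_0,\,\mu).
\end{equation}
For $c=K=1$ it equals $(x-1)\lambda+\frac12\big(\sqrt{(\beta-\mu)^2+4\beta\mu/x}-\beta-\mu\big)$.

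For constant $\theta$, (\ref{rows}) and (\ref{F}) give $\chi(x,\theta)=\lim_{T\to\infty} T^{-1}\ln\E_kx^{Y(T)}$. So $\chi$ is convex in $\ln x$, and $\chi(1,\theta)=0$. If $x=1$ and $\theta\ne0$, then $A$ is a generator with a unique stationary law $(\varpi_k)$. Perturbation of its simple eigenvalue $0$ gives
$$
\partial_x\chi(1,\theta)=\lambda-\mu\sum_k\varpi_ks_k=\lambda-(\lambda+\mu_0)(1-\varpi_K)=d(\theta).
$$
Hence $\chi(x,\theta)/\ln x\to d(\theta)$ monotonically as $x\to1$ from either side. Put $d(0)=0$ and $|\theta|=\lambda+\mu+\mu_0$. By Dini's theorem on $\{|\theta|=1\}$ and homogeneity, for every $\varepsilon>0$ and all $x\ne1$ sufficiently close to $1$,
\begin{equation}\label{dini}
\Big|\frac{\chi(x,\theta)}{\ln x}-d(\theta)\Big|\le\varepsilon|\theta|\qquad\text{for all }\theta .
\end{equation}

\section{Frozen and averaged intensities}

Let $z\ne1$ and $\sigma=\operatorname{sign}(1-z)$. Up to Lemma~\ref{l1} we assume that $\mu\equiv1$ and that $\beta$ is a positive step function on $[0,T]$. We study
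$$
Z=\varphi_0(0),\qquad H_T(\beta)=\ln Z .
$$
Primes denote time derivatives. Dots denote derivatives along $\beta+\varepsilon\xi$ at $\varepsilon=0$, where $\xi$ is a step function of arbitrary sign. The coordinatewise product of vectors is written $\circ$.

\medskip
{\bf The second variation.} Let $\rho(t)$ be row $0$ of $U(0,t)$, so that $\rho(t)\varphi(t)=Z$. Variation of constants gives
\begin{equation}\label{var}
\dot Z=\int_0^T\xi\,\rho B\varphi\,dt,\qquad
\ddot Z=2\iint_{\tau<t}\xi(\tau)\xi(t)\,\rho(\tau)BU(\tau,t)B\varphi(t)\,d\tau\,dt .
\end{equation}
Put $\cL=\partial_t+A$. Since $\cL\varphi=0$, we have
\begin{equation}\label{doob}
\cL(\varphi\circ f)=\varphi\circ(\partial_t+\hat Q)f ,
\end{equation}
where $\hat Q$ is the birth-death generator with rates $q_k^+=\beta r_k$ for $k<K$, $q_k^-=zs_k/r_{k-1}$ for $k>0$, and $q_K^+=q_0^-=0$. Its propagator is $\hat U_{jk}(\tau,t)=U_{jk}(\tau,t)\varphi_k(t)/\varphi_j(\tau)$. Its law at time $t$, starting from $0$, is the row vector $m$ with $m_k=\rho_k\varphi_k/Z$. Define a row vector $w(t)$ by
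$$
wf=Z^{-1}\rho S(\varphi\circ f)-(mr)(mf).
$$
Note that $w\one=0$. Substituting $B=S-I$ in (\ref{var}) and in $\ddot H_T=\ddot Z/Z-(\dot Z/Z)^2$, we get
$$
\ddot H_T=2\iint_{\tau<t}\xi(\tau)\xi(t)\,w(\tau)\hat U(\tau,t)r(t)\,d\tau\,dt .
$$

We now pass to tail sums, which is the triangular transformation of \cite{GZ,Z} applied to $\hat Q$. For $0\le k<K$ put $(\Delta f)_k=f_{k+1}-f_k$, let $\one_{>k}$ be the indicator of $\{k+1,\dots,K\}$, and set
\begin{equation}\label{ug}
u_k=w\one_{>k}=m_kr_k+\Cov_m(r,\one_{>k}),\qquad g=\sigma\Delta r .
\end{equation}
Then $wf=u\Delta f$ and $\Delta\hat Q=G\Delta$, where
$$
(Gh)_k=q^+_{k+1}h_{k+1}-(q_k^++q^-_{k+1})h_k+q_k^-h_{k-1}.
$$
The propagator $W$ of $G$ is nonnegative, and $\Delta\hat U=W\Delta$. Therefore
\begin{equation}\label{kernel}
\sigma\ddot H_T=2\iint_{\tau<t}\xi(\tau)\xi(t)\,u(\tau)W(\tau,t)g(t)\,d\tau\,dt .
\end{equation}

\medskip
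{\bf The sign of the kernel.} The commutator $\Gamma=SA-AS=SD-DS$ is given by
\begin{equation}\label{comm}
(\Gamma f)_k=\delta_k(zf_k-f_{k+1})\quad(k<K),\qquad(\Gamma f)_K=zs_K(f_{K-1}-f_K).
\end{equation}
We have $\cL S\varphi=-\Gamma\varphi$. By (\ref{doob}), $-r'=\hat Qr+v$, where $v_j=(\Gamma\varphi)_j/\varphi_j$, that is,
$$
v_j=\delta_j(z-r_j)\quad(j<K),\qquad v_K=zs_K(1/r_{K-1}-1).
$$
For $k<K$ put $v^{(k)}_j=v_j-\delta_k(z-r_j)$. For $j<K$ this equals $(\delta_j-\delta_k)(z-r_j)$. By (\ref{ratio}) we have $\sigma(z-r_j)\le0$ for all $j$, and $\sigma v_K\ge0$. Since $\delta_j$ is nonincreasing,
\begin{equation}\label{sign}
\sigma v_j^{(k)}\le0\ \ (j<k),\qquad v_k^{(k)}=0,\qquad\sigma v_j^{(k)}\ge0\ \ (j>k).
\end{equation}
Now $-g'=Gg+\sigma\Delta v$ and $\sigma(\Delta v)_k=\sigma v^{(k)}_{k+1}-\delta_kg_k$. With $\delta=\operatorname{diag}(\delta_k)$ this gives, coordinatewise,
\begin{equation}\label{g}
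-g'\ge(G-\delta)g .
\end{equation}
As $g(T)=0$, we conclude that $g\ge0$.

If $z<1$, this says that $r_k$ is nondecreasing in $k$. The covariance in (\ref{ug}) is then nonnegative, so $u\ge0$.

Let $z>1$. For a constant vector $f$, (\ref{doob}) yields
$$
\big(\rho S(\varphi\circ f)\big)'=\rho S(\varphi\circ\hat Qf)-\rho\Gamma(\varphi\circ f).
$$
Taking $f=\one$ gives $(mr)'=-mv$. Hence
$$
w'f=w\hat Qf-Z^{-1}\rho\Gamma(\varphi\circ f)+(mv)(mf).
$$
Take $f=\one_{>k}$. By (\ref{comm}),
$$
Z^{-1}\rho\Gamma(\varphi\circ\one_{>k})\le\sum_{j>k}m_jv_j-\delta_km_kr_k .
$$
This is an equality for $k<K-1$; for $k=K-1$ we have dropped the term $-zs_K\rho_K\varphi_{K-1}/Z$. Thus
$$
u_k'\ge(uG)_k+\delta_km_kr_k-\Cov_m(v,\one_{>k})=(uG)_k+\delta_ku_k-\Cov_m(v^{(k)},\one_{>k}).
$$
Here $\sigma=-1$, so the last covariance is nonpositive by (\ref{sign}). We obtain
\begin{equation}\label{u}
u'\ge u(G+\delta)\qquad(z>1).
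\end{equation}
Since $m(0)$ is a point mass, $u(0)\ge0$, and hence $u\ge0$. So the kernel in (\ref{kernel}) is nonnegative for all $z\ne1$.

\medskip
{\bf Concavity for $z>1$.} We deduce from (\ref{g}) and (\ref{u}) that the right side of (\ref{kernel}) is nonnegative. We may assume $u>0$: otherwise add to $u$ a small strictly positive solution of $u'=u(G+\delta)$ and pass to the limit. Put
$$
y(t)=\int_0^t\xi(\tau)u(\tau)W(\tau,t)\,d\tau,\qquad\eta_k=\frac{y_k}{u_k},\qquad V=\sum_k\frac{g_ky_k^2}{u_k}.
$$
Then $y'=yG+\xi u$ and
$$
V'=\sum_k\big(g_k'u_k\eta_k^2+2g_k\eta_ky_k'-g_k\eta_k^2u_k'\big).
$$
Insert (\ref{g}) and (\ref{u}). The terms containing $\delta$ cancel, and
$$
V'\le2\xi\,yg-\sum_{j\ne k}u_jG_{jk}g_k(\eta_j-\eta_k)^2\le2\xi\,yg .
$$
Since $V(0)=V(T)=0$, we get $\sigma\ddot H_T=2\int_0^T\xi\,yg\,dt\ge0$.

\medskip
{\bf Convexity for $z<1$.} Here (\ref{u}) is not available, and we argue along the paths of $\zeta$, with $\zeta(0)=0$. Define bounded processes $a,b$ by $a(0)=b(0)=0$ and
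$$
a'=\xi-\delta_ka,\qquad b'=-(1-z)\delta_ka\qquad\text{while }\zeta=k<K .
$$
When $\zeta$ enters $K$, the process $a$ is reset to zero. While $\zeta=K$, both $a$ and $b$ stay constant. For a function $h(t,k,a,b)$ that does not depend on $a$ at $k=K$, the reset has no effect, and Dynkin's formula reads
\begin{equation}\label{dynkin}
\big(\E[z^Jh]\big)'=\E\big[z^J(\cL h+a'\partial_ah+b'\partial_bh)\big].
\end{equation}
Both functions used below have this property, because $(Bf)_K=0$ for every $f$.

By (\ref{comm}), $(BAf)_k=(ABf)_k-\delta_k(Bf+(1-z)f)_k$ for $k<K$. So for constant $f$, (\ref{dynkin}) gives
$$
\big(\E[z^J(aBf+bf)_\zeta]\big)'=\E[z^J(aBAf+bAf)_\zeta]+\xi\,\rho Bf .
$$
This is the equation $\dot\rho\,'=\dot\rho A+\xi\rho B$, with zero initial value. Hence $\dot\rho f=\E[z^J(aBf+bf)_\zeta]$, and by (\ref{var})
\begin{equation}\label{ZZ}
\dot Z=\E[z^{J(T)}b(T)],\qquad\ddot Z=2\int_0^T\xi\,\E\big[z^J(aB^2\varphi+bB\varphi)_\zeta\big]dt .
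\end{equation}

Put $e=S\varphi-z\varphi=B\varphi+(1-z)\varphi$, which is nonnegative by (\ref{ratio}). From $\cL B=B\cL-\Gamma$ we get, for $k<K$,
$$
(\cL B\varphi)_k=\delta_ke_k,\qquad
(\cL B^2\varphi)_k=-(\Gamma\varphi)_{k+1}-\delta_ke_k+\delta_k(Be)_k\le2\delta_k(Be)_k .
$$
The inequality holds because $-(\Gamma\varphi)_{k+1}$ equals $\delta_{k+1}e_{k+1}\le\delta_ke_{k+1}$ if $k+1<K$, and is nonpositive if $k+1=K$.

Apply (\ref{dynkin}) to $h=a^2B^2\varphi+2abB\varphi+b^2\varphi$. At $k<K$ the expression $\cL h+a'\partial_ah+b'\partial_bh$ is the $k$th coordinate of
$$
2\xi(aB^2\varphi+bB\varphi)+a^2(\cL B^2\varphi-2\delta_kBe)+2ab(\cL B\varphi-\delta_ke),
$$
so it is at most $2\xi(aB^2\varphi+bB\varphi)_k$. At $k=K$ we have $a=0$, and both the expression and this upper bound vanish. Also $h=0$ at time $0$, and $h=b^2$ at time $T$. Therefore $\ddot Z\ge\E[z^{J(T)}b(T)^2]$. By (\ref{ZZ}) and the Cauchy--Schwarz inequality, $Z\ddot Z\ge\dot Z^2$, that is, $\ddot H_T\ge0$.

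\medskip
Thus $\sigma\ddot H_T\ge0$ in both cases. Moreover, since the kernel in (\ref{kernel}) is nonnegative, so is the mixed derivative of $\sigma H_T$ in any two nonnegative directions. Integrating it from $\beta_1\wedge\beta_2$ in the directions $(\beta_1-\beta_2)^+$ and $(\beta_2-\beta_1)^+$ completes the proof of the next lemma.

\begin{lemma}\label{l1}
Let $\mu\equiv1$ and $z\neq1$. On positive step functions the functional $\sigma H_T$ is convex, and
\begin{equation}\label{super}
\sigma H_T(\beta_1)+\sigma H_T(\beta_2)\le\sigma H_T(\beta_1\wedge\beta_2)+\sigma H_T(\beta_1\vee\beta_2).
\end{equation}
\end{lemma}

{\bf Averaging over shifts.} We now show that, for all nonnegative integrable $\beta,\mu$ and all $k$,
\begin{equation}\label{two}
\sigma\psi\Big(z,\int_0^T\!\beta\,dt,\int_0^T\!\mu\,dt\Big)-K|\ln z|\le\sigma\ln\varphi_k(0)\le\sigma\int_0^T\!\psi(z,\beta,\mu)\,dt+K|\ln z| .
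\end{equation}
All three expressions are continuous in $(\beta,\mu)\in L^1$; for the last one this holds because $\psi$ is continuous and homogeneous. So we may take $\beta,\mu$ to be positive step functions. The time change $d\tau=\mu\,dt$ preserves all three expressions, so we may take $\mu\equiv1$. By continuity again, we may assume that $\beta$ takes values $\ell_1,\dots,\ell_n>0$ on $n$ consecutive intervals of equal length. Let $\bar\ell$ be their mean.

Extend $\beta$ periodically to $[0,lT]$, and let $\beta^{(j)}$ be its shift by $j$ steps. At each moment the values of $\beta^{(1)},\dots,\beta^{(n)}$ are a permutation of $\ell_1,\dots,\ell_n$. So the average of these functions is the constant $\bar\ell$. Also, finitely many replacements of two functions by their minimum and maximum sort them into the constants $\ell_j$. Lemma~\ref{l1} gives
$$
\sigma H_{lT}(\bar\ell)\le\frac1n\sum_j\sigma H_{lT}(\beta^{(j)})\le\frac1n\sum_j\sigma H_{lT}(\ell_j).
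$$
The one-period propagators of the $\beta^{(j)}$ are cyclic rearrangements of one matrix product, so they have the same spectral radius. Divide by $l$ and let $l\to\infty$. By (\ref{rows}),
$$
\sigma T\psi(z,\bar\ell,1)\le\sigma\ln\operatorname{spr}U(0,T)\le\frac Tn\sum_j\sigma\psi(z,\ell_j,1).
$$
One more use of (\ref{rows}) proves (\ref{two}). With (\ref{subst})--(\ref{chi}) it takes the following form.

\begin{theorem}\label{t1}
For all nonnegative locally integrable intensities, all $k$, $t>0$ and $x>1$,
$$
x^{-K}\exp\big(t\chi(x,\bar\theta(t))\big)\le\E_kx^{Y(t)}\le x^K\exp\Big(\int_0^t\chi(x,\theta(\tau))\,d\tau\Big).
$$
For $0<x<1$ both inequalities are reversed.
\end{theorem}

Below we write $\Phi(x,t)=\max_k\E_kx^{Y(t)}$.

\section{Null ergodicity}

Let $Q(t)$ be the generator of $X$. By (\ref{F}), the function $x^{k+n}F_k(t)$ solves the backward equation of the free process. The two generators differ only by the retrials from an empty orbit, so
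\begin{equation}\label{bdry}
(\partial_t+Q)\big(x^{k+n}F_k\big)=
\begin{cases}\mu_0x^k(F_k-F_{k+1}),&n=0,\ k<K,\\0,&\text{otherwise.}\end{cases}
\end{equation}
Let $x<1$. Then $F_k\le F_{k+1}$ by (\ref{ratio}), so $x^{M(t)}F_{\nu(t)}(t)$ is a supermartingale on $[0,T]$. For a fixed initial state it follows that
\begin{equation}\label{null0}
\Pb(M(T)\le n)\le x^{-n}\,\E x^{M(T)}\le x^{M(0)-n}\,\Phi(x,T).
\end{equation}
Theorem~\ref{t1} bounds $\Phi$ through the averaged intensities. If $\bar\theta(t)$ is bounded and $d(\bar\theta(t))\ge\varepsilon>0$ for large $t$, then by (\ref{dini}) there is $x<1$ for which $\chi(x,\bar\theta(t))$ eventually stays below a negative constant. This proves the next theorem.

\begin{theorem}\label{t2}
For all nonnegative locally integrable intensities, every initial state, $n\ge0$, $t>0$ and $0<x<1$,
$$
\Pb(M(t)\le n)\le x^{M(0)-n-K}\exp\big(t\chi(x,\bar\theta(t))\big).
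$$
If $\bar\theta(t)$ is bounded for $t\ge1$ and $\liminf_{t\to\infty}d(\bar\theta(t))>0$, then $X$ is null ergodic and these probabilities decrease exponentially.
\end{theorem}

\section{Exponential ergodicity}

Put $x_c=c/(c-1)$, with $x_c=\infty$ for $c=1$. Let $x$ be finite with $1<x\le x_c$, and let $z=1/x$. Then $c(1-z)\le1$, and $F_0\ge\dots\ge F_K$ by (\ref{ratio}).

Run two copies of $\Sigma$ with common clocks. Let the lower copy be at $(k,n)$ and let the upper copy have one extra customer. The pair is of \emph{station type} if the upper copy is at $(k+1,n)$, and of \emph{orbit type} if it is at $(k,n+1)$. The table of jumps shows that the type is preserved, except in three cases:
\begin{enumerate}
\item a pair of station type merges with intensity $\mu\delta_k$;
\item a pair of station type passes to orbit type when an arrival or a retrial takes the lower copy from $k=K-1$ to $k=K$;
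\item a pair of orbit type passes to station type when the retrial clock rings while $n=0$ and $k<K$.
\end{enumerate}
Give the pair the weight
$$
x^{k+n}F_k(t)\ \text{ for orbit type},\qquad x^{k+n}F_K(t)\ \text{ for station type},\qquad0\ \text{ after merging}.
$$

For orbit type the drift of the weight is zero, as for the free process, unless $n=0$ and $k<K$. In that case a retrial leads to the value $x^kF_K$ in place of $x^kF_{k+1}$, so the drift is nonpositive.

For station type an arrival multiplies the weight by $x$, and a retrial leaves it unchanged. This is also true in case 2. A common service multiplies it by $z$. Further,
$$
F_K'=-(x-1)\lambda F_K-\mu c(zF_{K-1}-F_K)\le\big(-(x-1)\lambda+\mu c(1-z)\big)F_K .
$$
So the drift is at most
$$
\mu\,x^{k+n}F_K\big((1-z)(c-s_k)-\delta_k\big).
$$
The last factor is zero for $k\ge c$, and at most $c(1-z)-1\le0$ for $k<c$.

The weight is thus a nonnegative supermartingale. At time $T$ it is at least $1$ unless the copies have merged. So a pair whose lower copy starts at $(k,n)$ is unmerged at time $T$ with probability at most $x^{k+n}\Phi(x,T)$.

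Any state $(k,n)$ is obtained from the empty state by adding customers one at a time. Hence the $l_1$-distance between the laws at time $T$ started from $(k,n)$ and from $(0,0)$ is at most $2\Phi(x,T)(x^{k+n}-1)/(x-1)$. The coordinates of $\vp^*(0)-\vp^{**}(0)$ sum to zero, so by linearity
\begin{equation}\label{erg0}
\|\vp^*(T)-\vp^{**}(T)\|\le2\Phi(x,T)\sum_{k,n}\frac{x^{k+n}-1}{x-1}\,|p^*_{kn}(0)-p^{**}_{kn}(0)| .
\end{equation}

Theorem~\ref{t1} now bounds $\Phi$ through the frozen intensities. Applied on $[t,T]$, it also bounds the right side of (\ref{bdry}) by $\mu_0(t)x^{2K}\exp\int_t^T\chi$, where $\chi=\chi(x,\theta(\cdot))$. For a fixed initial state this gives
$$
\E x^{M(T)}\le x^{M(0)+K}e^{\int_0^T\chi}+x^{2K}\int_0^T\mu_0(t)\,e^{\int_t^T\chi}\,dt .
$$
Taking $x$ close to $1$ and using (\ref{dini}), we arrive at the following result.

\begin{theorem}\label{t3}
For all nonnegative locally integrable intensities, all initial distributions, $t\ge0$ and every finite $x$ with $1<x\le x_c$,
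$$
\|\vp^*(t)-\vp^{**}(t)\|\le2x^K\exp\Big(\int_0^t\chi(x,\theta(\tau))\,d\tau\Big)\sum_{k,n}\frac{x^{k+n}-1}{x-1}\,|p^*_{kn}(0)-p^{**}_{kn}(0)| .
$$
If $\bar\theta(t)$ is bounded for $t\ge1$ and $\limsup_{t\to\infty}t^{-1}\int_0^td(\theta(\tau))d\tau<0$, then $X$ is exponentially ergodic.

In particular, this holds if $\theta(t)$ varies in any measurable way within a compact set on which $d<0$. In that case there is also $x>1$ such that $\sup_t\E x^{M(t)}<\infty$ for every initial state.
\end{theorem}

\section{Periodic intensities}

In this section the three intensities have a common period $L$ and are positive almost everywhere. Put
$$
\Psi_{\rm fast}(x)=\chi(x,\bar\theta(L)),\qquad\Psi_{\rm slow}(x)=\frac1L\int_0^L\chi(x,\theta(t))\,dt .
$$
The matrix with entries $\E_j[x^{Y(L)};\,\tilde\nu(L)=k]$ is the one-period propagator of $(x-1)\lambda I+A$. It is positive and analytic in $x$. Denote its Perron root by $e^{L\Psi(x)}$. The ratio $\Phi(x,t)/e^{t\Psi(x)}$ stays between two positive constants. Hence $\Psi$ is analytic and convex in $\ln x$, with $\Psi(1)=0$. Theorem~\ref{t1} gives
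\begin{equation}\label{floq}
\Psi_{\rm fast}\le\Psi\le\Psi_{\rm slow}\quad(x\ge1),\qquad\Psi_{\rm slow}\le\Psi\le\Psi_{\rm fast}\quad(x\le1).
\end{equation}

The Perron root of $(x-1)\lambda I+A$ is at least that of any principal submatrix. The first and last diagonal entries give $\chi\ge-\lambda-\mu_0$ and $\chi\ge(x-1)\lambda-c\mu$. The leading $2\times2$ block shows that $\chi\to\infty$ as $x\to0$ when $\mu\mu_0>0$. By Fatou's lemma and (\ref{floq}), all three functions in (\ref{floq}) tend to $+\infty$ as $x\to0$ and as $x\to\infty$. Thus $\Psi$ has a unique minimum point $x_*$. Put
$$
\gamma=-\Psi(x_*).
$$
Then $\gamma>0$ unless $x_*=1$.

\medskip
{\bf Upper bounds.} If $x_*\le1$, then $\Pb(M(t)\le n)=O(e^{-\gamma t})$. This follows from (\ref{null0}) for $x_*<1$ and is trivial for $x_*=1$.

If $x_*>1$, take $x=\min(x_*,x_c)$, so that $\Psi(x)<0$. For a fixed initial state, $M(L)$ has all exponential moments. Applying (\ref{erg0}) to $\vp(0)$ and $\vp(L)$ gives $\|\vp(t+L)-\vp(t)\|=O(e^{t\Psi(x)})$. Summing over periods, we obtain an $L$-periodic solution $\pi(t)$ of the forward equations with $\|\vp(t)-\pi(t)\|=O(e^{t\Psi(x)})$. By (\ref{erg0}) it does not depend on the initial state. By irreducibility all its coordinates are positive.

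\medskip
{\bf Lower bounds.} Let $f$ be the right Perron vector of the one-period propagator at $x_*$. Take the Doob transform of the chain $\tilde X(lL)$, $l=0,1,\dots$, by the function $x_*^{k+n}f_k$. The transformed chain is translation invariant in $n$, its increments have exponential moments, and its stationary mean increment is $Lx_*\Psi'(x_*)=0$. Observed at its visits to $k=0$, it is a random walk on $\mathbb Z$ with zero mean, and so it is recurrent. Its return probabilities are those of $\tilde X$ multiplied by $e^{\gamma lL}$. Therefore, when $\tilde\nu(0)=0$,
$$
\sum_le^{\gamma lL}\,\Pb\big(\tilde X(lL)=\tilde X(0)\big)=\infty .
$$
Given $\varepsilon>0$, choose $l\ge1$ for which the return probability exceeds $e^{-(\gamma+\varepsilon)lL}$. For large $n_0$ this remains true if the free process starts at $(0,n_0)$ and is required to keep $\tilde N\ge1$ throughout. Such loops have the same probability for $X$.

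For large $t$ consider the following paths of $X$. During the first period the process goes from its initial state to $(0,n_0)$. It then makes as many loops as fit into $[L,t-L]$. During the next period it goes to $(0,0)$, by $n_0$ retrials each followed by a service. After that no clock rings until time $t$. These paths have probability at least $C_\varepsilon e^{-(\gamma+\varepsilon)t}$ with $C_\varepsilon>0$. This is a lower bound for $\Pb(M(t)=0)$.

If the initial state is $(0,0)$, the first stage can be made without the retrial clock. On these paths that clock never rings while the orbit is empty. So a coupled copy started at $(0,1)$ keeps its extra customer, and is nonempty at time $t$.

Write $P_{kn}(t)$ for the probability of the empty state at time $t$, starting from $(k,n)$. The coupling of Section 6 gives $P_{kn}\le P_{00}$ for all $(k,n)$, and the paths just described give $P_{00}-P_{01}\ge C_\varepsilon e^{-(\gamma+\varepsilon)t}$. Hence, for the empty initial state,
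$$
\|\vp(t)-\pi(t)\|\ge\sum_{k,n}\pi_{kn}(0)\big(P_{00}(t)-P_{kn}(t)\big)\ge\pi_{01}(0)\,C_\varepsilon e^{-(\gamma+\varepsilon)t}.
$$

\medskip
{\bf Fast and slow variation.} Let $\Psi_\omega$ correspond to the intensities $\theta(\omega t)$. The functions $\Psi_{\rm fast}$ and $\Psi_{\rm slow}$ do not depend on $\omega$.

As $\omega\to\infty$, the one-period propagator is $I+(L/\omega)(\bar A+O(1/\omega))$, where $\bar A$ is the mean of $(x-1)\lambda I+A$. Thus $\Psi_\omega(x)\to\Psi_{\rm fast}(x)$.

For $\omega\to0$, divide $[0,L]$ into $n$ equal parts, and let $\theta_n$ be $\theta$ averaged over each part. For $x>1$, apply the left inequality of Theorem~\ref{t1} on each of the corresponding parts of $[0,L/\omega]$. By the Markov property,
$$
\Psi_\omega(x)\ge\frac1L\int_0^L\chi(x,\theta_n(t))\,dt-\frac{\omega nK\ln x}{L}.
$$
Since $\theta_n\to\theta$ in $L^1$, this and (\ref{floq}) give $\Psi_\omega(x)\to\Psi_{\rm slow}(x)$. For $x<1$ the argument is the same with the inequalities reversed.

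To state both regimes at once, define the \emph{signed rate}
$$
R(\Psi)=\min_{x\le1}\Psi(x)-\min_{x\ge1}\Psi(x).
$$
It equals $\gamma$ if $x_*\ge1$, and $-\gamma$ if $x_*\le1$. The functions $\Psi_\omega$ are convex in $\ln x$ and their limits tend to $+\infty$ at both ends, so their minima over the two half-lines converge. We have proved the following.

\begin{theorem}\label{t4}
Let the intensities be locally integrable, $L$-periodic and positive almost everywhere.

{\rm(a)} If $x_*\le1$, then $t^{-1}\ln\Pb(M(t)\le n)\to-\gamma$ for every $n\ge0$ and every initial state.

{\rm(b)} If $x_*>1$, there is a periodic limiting distribution $\pi(t)$, and for every initial state
$$
\|\vp(t)-\pi(t)\|=O\big(e^{t\Psi(\min(x_*,x_c))}\big).
$$
If also $x_*\le x_c$, which always holds for $c=1$, the rate is exactly $\gamma$: for the empty initial state, $t^{-1}\ln\|\vp(t)-\pi(t)\|\to-\gamma$.

{\rm(c)} In all cases
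$$
R(\Psi_{\rm slow})\le R(\Psi)\le R(\Psi_{\rm fast}).
$$
Moreover, $R(\Psi_\omega)$ tends to the left side as $\omega\to0$, and to the right side as $\omega\to\infty$.
\end{theorem}

\begin{remark}
For $c=K=1$ and constant intensities, the exponents in \cite{Z} depend on two weights $a,b$. By the Collatz--Wielandt formula, their best value for fixed $ab=x$ is $-\chi(x,\theta)$. Thus Theorems~\ref{t2} and~\ref{t3} extend the bounds of \cite{Z} without loss in the exponent. For $c\ge2$ and $x_*>x_c$ we do not determine the exact rate. The proof places it between $-\Psi(x_c)$ and $\gamma$.
\end{remark}

\begin{remark}\label{r2}
Theorem~\ref{t3} cannot be obtained from a common drift condition. Let $c=K=1$, so that (\ref{drift}) reads $\lambda(\lambda+\mu_0)<\mu\mu_0$. The triples $(1,4,1)$ and $(1,3/2,4)$ are stable, so every deterministic switching between them is exponentially ergodic. Now use the first triple when the server is idle and the second when it is busy. This gives the triple $(1,3/2,1)$, which is null ergodic. A Foster--Lyapunov function common to the first two generators would also serve for the third, so none exists. Likewise, the weights of \cite[Section 5]{Z} require $b>2$ for the first triple and $b<3/2$ for the second.
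\end{remark}

\begin{remark}
Between the conditions of Theorems~\ref{t2} and~\ref{t3}, stability depends on the speed of variation. Suppose that $d(\bar\theta(L))<0<\int_0^Ld(\theta(t))dt$. By (\ref{dini}), $R(\Psi_{\rm slow})<0<R(\Psi_{\rm fast})$. So by Theorem~\ref{t4} the system with intensities $\theta(\omega t)$ is null ergodic for small $\omega$ and exponentially ergodic for large $\omega$. For $c=K=1$ this happens when the two unstable triples $(1,4,0.2)$ and $(1,1.1,4)$ alternate for equal times.
\end{remark}

\begin{remark}\label{r4}
The analogue of Theorem~\ref{t3} fails for two orbits. Take one exponential server of rate $1$ without waiting room, and two classes with retrial rates $\alpha_1=0.3$ and $\alpha_2=10$. For constant input rates the stability criterion is $\lambda_i(\lambda_1+\lambda_2)<\alpha_i(1-\lambda_1-\lambda_2)$, $i=1,2$, see \cite{AMN}. It holds for $(\lambda_1,\lambda_2)=(0.4,0.01)$ and for $(0.01,0.9)$.

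Let these two inputs alternate for equal times, with period $L$. The probability $P(t)$ that the server is busy is Lipschitz, uniformly in $L$. The total number $M$ and the size $N_1$ of the first orbit satisfy
$$
(\E M)'=\lambda_1+\lambda_2-P,\qquad(\E N_1)'\ge\lambda_1P-0.3(1-P).
$$
Over each period, $\E(N_1+0.505M)$ therefore grows at a mean rate of at least $0.505\cdot0.66-0.3-O(L)$. This is positive for small $L$, so the mean number of customers grows linearly.
\end{remark}

\end{document}
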